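\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\hp}{\hat{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{Likelihood landscape of the CFN model:\\ a short proof by swapping replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the log-likelihood of the Cavender--Farris--Neyman (CFN) model on a binary tree whose flip probabilities are all of order $\delta$. Clancy, Lyu and Roch proved that, for small $\delta$, the population Hessian has diagonal entries of order $-1/\delta$ and off-diagonal entries that decay exponentially with distance, uniformly over trees. Strong concavity near the true parameter follows. We give a short, self-contained proof of their theorem. It takes the true configuration and two posterior samples, swaps them on the clusters where they disagree, and applies one union bound. The proof doubles the decay exponent and identifies the diagonal entries up to $O(1)$. It also shows that $O(\delta^{-1}\log n)$ samples make the empirical log-likelihood of a tree with $n$ leaves strongly concave on the same region, which answers a question of those authors.
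\end{abstract}

\section{Introduction}

Maximum likelihood estimation is easy to analyze when the log-likelihood is concave. Summing over hidden variables usually destroys concavity. One then looks for a region around the true parameter on which concavity survives, and which does not shrink as the model grows.

We consider this question for branch-length estimation in the CFN model \cite{Ney,Far,Cav}, a basic model of molecular evolution. Its likelihood can have several global maximizers already on four leaves \cite{Steel}, yet coordinate ascent works well in practice \cite{GG}. Clancy, Lyu and Roch \cite{CLR} gave an explanation: when flips are rare, the population Hessian is diagonally dominant on a box whose side length does not depend on the tree. Their companion paper \cite{CLR2} derives statistical and algorithmic guarantees from this theorem. The purpose of the present paper is to prove the theorem more simply.

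\subsection{The CFN model}

Let $T=(V,E)$ be a binary tree, that is, a finite tree with all degrees equal to $1$ or $3$. Let $L$ be its set of leaves and $n=|L|$. A configuration $s\in\{\pm1\}^V$ \emph{flips} the edge $e=\{u,v\}$ if $s_u\ne s_v$, and $X_e(s)$ denotes the indicator that it does. For $\theta\in(0,1)^E$, the CFN model is the distribution
\begin{equation}\label{eq:model}
\PR_\theta(s)=\frac12\prod_{e\in E}p_e^{X_e(s)}(1-p_e)^{1-X_e(s)},\qquad p_e=\frac{1-\theta_e}{2}.
\end{equation}
Thus the edges flip independently, with probabilities $p_e$. Only the leaves are observed, and we write $\PR_\theta(x)=\sum_{s:\,s|_L=x}\PR_\theta(s)$ for $x\in\{\pm1\}^L$.

\subsection{The maximum likelihood landscape}

Let $\theta^*$ be the true parameter and $\htheta$ a candidate, with flip probabilities $p^*_e$ and $\hp_e$. Write $\partial_e=\partial/\partial\htheta_e$. The log-likelihood of one observation and the population Hessian are
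\[
\ell(\htheta;x)=\log\PR_{\htheta}(x),\qquad
\bH(\htheta)_{e,f}=\E_{\theta^*}\big[\partial_e\partial_f\,\ell(\htheta;\sigma|_L)\big],
\]
where $\sigma\sim\PR_{\theta^*}$.

To our knowledge, \cite{CLR} contains the only earlier proof that $\bH$ is diagonally dominant uniformly over trees. It writes an off-diagonal entry as a product of rational functions of posterior means along a path, and bounds this product by independent blocks of four factors. The blocks are estimated by a case analysis over flips and two grades of reconstruction failure. The two end blocks and the distances $0$, $1$ and $2$ each need a further analysis. The failure probabilities come from a separate theorem of Clancy, Lyu, Roch and Sly \cite{CLRS} on root reconstruction with inexact parameters. We use none of these steps.

\subsection{Disagreement clusters}

Our tools come from other parts of the literature. The Hessian of a latent variable model is expressed through posterior covariances by Louis' identity \cite{Louis}. Exchanging two independent copies of a Markov field on a cluster of disagreement is an idea of van den Berg \cite{vdB}; see also \cite{vdBM}. The union bound over clusters is the argument of Peierls \cite{Pei}. It has been used to compare a posterior sample with the true configuration in nonlinear filtering \cite{RvH} and, closest to our setting, for the free Ising and Potts states on regular trees \cite{GMRS,CKL}.

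When $\htheta=\theta^*$, the true configuration and the posterior samples are exchangeable. This is the Nishimori identity \cite{Nis}, and it fails when $\htheta\ne\theta^*$. The observation we add is that a local form survives: exchanging the truth with a posterior sample on a single cluster costs only a constant factor per edge, which the Peierls bound absorbs.

\subsection{Contribution}

\begin{enumerate}
\item (\textit{Population likelihood landscape}; Thm.~\ref{thm:main}, Cor.~\ref{cor:concave}) We give a short proof of \cite[Thm.~1 and Cor.~2]{CLR}, with sharper estimates on and off the diagonal.
\item (\textit{Empirical likelihood landscape}; Thm.~\ref{thm:sample}) The same lemmas give uniform strong concavity from a number of samples that is logarithmic in $n$.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:results} states the results and introduces the replicas. Section~\ref{sec:prelim} proves three elementary lemmas. Section~\ref{sec:proof} derives Theorem~\ref{thm:main} from one tail bound, which is proved in Section~\ref{sec:key}. The remaining parts are not needed for the main theorem: Section~\ref{sec:sample} treats finite samples, and Appendix~\ref{sec:example} shows that a constant prefactor is needed at distances $0$ and $1$.

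\section{Statement of main results}\label{sec:results}

\subsection{Assumptions}

\begin{assumption}[Parameter regime]\label{ass}
Constants $0<a<b$ are fixed, and both $\theta^*$ and $\htheta$ belong to the box $\B=[1-2b\delta,\,1-2a\delta]^E$. Equivalently, $p^*_e,\hp_e\in[a\delta,b\delta]$ for every edge $e$.
\end{assumption}

In \cite{CLR}, $\htheta$ ranges over such a box and $\theta^*$ over a smaller one, so their assumption implies ours.

\subsection{Comments on notation}

We set
\[
\Lambda=2b/a,\qquad K=(6\Lambda)^6\,b,
\]
and always assume $K\delta\le1/8$. In particular $b\delta\le1/2$. We have not tried to optimize constants. Those implied by $O(\cdot)$ depend only on $a$ and $b$.

For distinct edges, $\dist(e,f)$ is the length of the shortest path from an endpoint of $e$ to an endpoint of $f$. As in \cite{CLR}, adjacent edges are at distance $0$. For $S\subseteq V$, let $E(S)$ be the set of edges with at least one endpoint in $S$, and $\partial S$ the set of edges with exactly one.

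\subsection{Population likelihood landscape}

\begin{theorem}[Population Hessian]\label{thm:main}
There are $C,\delta_0>0$, depending only on $a$ and $b$, such that the following hold under Assumption~\ref{ass} for every binary tree and every $\delta\le\delta_0$.
\begin{description}
\item[(i)] (Diagonal entries) For every edge $e$,
\[
\Big|\bH(\htheta)_{e,e}+\frac{p^*_e}{4\hp_e^2}\Big|\le C.
\qquad\text{In particular,}\quad
\bH(\htheta)_{e,e}\in J:=\Big[-\frac{b}{2a^2\delta},\,-\frac{a}{8b^2\delta}\Big].
\]
\item[(ii)] (Off-diagonal entries) For distinct edges $e,f$ with $\dist(e,f)=N$,
\[
|\bH(\htheta)_{e,f}|\le\E_{\theta^*}\big|\partial_e\partial_f\,\ell(\htheta;\sigma|_L)\big|\le C\,(K\delta)^{\lfloor N/2\rfloor}.
\]
In particular, $|\bH(\htheta)_{e,f}|\le(K\delta)^{\lfloor (N-1)/4\rfloor}$ whenever $N\ge2$.
\end{description}
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
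The off-diagonal bound is printed in \cite[Thm.~1]{CLR} as $\bH(\htheta)_{e,f}\le(C'\delta)^{\lfloor((N-1)\vee0)/4\rfloor}$, with no prefactor. Part (ii) contains this bound for all $N\ge2$. For $N\in\{0,1\}$ the printed bound reads $\bH(\htheta)_{e,f}\le1$, which is false in general (Appendix~\ref{sec:example}). What is proved in \cite{CLR} at these two distances is a bound by a constant depending on the box, and part (ii) gives that.
\end{remark}

\begin{corollary}[Strong concavity and smoothness]\label{cor:concave}
Under Assumption~\ref{ass}, if $\delta$ is below a constant depending only on $a$ and $b$, then all eigenvalues of $\bH(\htheta)$ lie in $J$. Hence the population log-likelihood is $\frac{a}{8b^2\delta}$-strongly concave and $\frac{b}{2a^2\delta}$-smooth on $\B$, and $\theta^*$ is its only maximizer there.
\end{corollary}

\subsection{Application to the finite-sample likelihood landscape}

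Let $x^{(1)},\dots,x^{(m)}$ be independent leaf observations from $\PR_{\theta^*}$, and let $\widehat{\bH}(\htheta)$ be the Hessian of $\frac1m\sum_j\ell(\htheta;x^{(j)})$. In \cite[Thm.~3.2]{CLR2}, strong concavity is transferred to $\widehat{\bH}$ when $m$ is exponential in the diameter of $T$. Whether $m$ can be logarithmic in $n$ is left open in \cite[Sec.~2.4]{CLR}.

\begin{theorem}[Finite-sample landscape]\label{thm:sample}
There are $C_1,\delta_1>0$, depending only on $a$ and $b$, with the following property. Let $T$ be a binary tree, $\delta\le\delta_1$, $\theta^*\in\B$, $\varepsilon\in(0,1)$ and
\[
m\ge C_1\,\delta^{-1}\log(4|E|/\varepsilon).
\]
Then, with probability at least $1-\varepsilon$, all eigenvalues of $\widehat{\bH}(\htheta)$ lie in $J$ simultaneously for all $\htheta\in\B$.
\end{theorem}

\subsection{Sketch of analysis for the population landscape}

\subsubsection{Replicas}

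\begin{definition}[Replicas]
Draw $\sigma^0$ from $\PR_{\theta^*}$ and put $x=\sigma^0|_L$. Given $\sigma^0$, draw $\sigma^1$ and $\sigma^2$ independently from the posterior $\PR_{\htheta}(\,\cdot\mid x)$. We call $\sigma^0,\sigma^1,\sigma^2$ the \emph{replicas} and set $X^i_e=X_e(\sigma^i)$. We write $\PR$ and $\E$ for their joint law and expectation, and $\langle\,\cdot\,\rangle$ for conditional expectation given $x$.
\end{definition}

Thus, for a triple of configurations that all equal $x$ on $L$,
\begin{equation}\label{eq:joint}
\PR(s^0,s^1,s^2)=\frac{\PR_{\theta^*}(s^0)\,\PR_{\htheta}(s^1)\,\PR_{\htheta}(s^2)}{\PR_{\htheta}(x)^2}.
\end{equation}

\begin{lemma}[Hessian and replicas]\label{lem:hessian}
Let $w_e=2\hp_e(1-\hp_e)\ge a\delta$ and $\Delta_e=X^1_e-X^2_e$. For distinct edges $e,f$,
\[
\partial_e^2\,\ell(\htheta;x)=-\frac{\big\langle(X^1_e-\hp_e)(X^2_e-\hp_e)\big\rangle}{w_e^2},
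\qquad
\partial_e\partial_f\,\ell(\htheta;x)=\frac{\langle\Delta_e\Delta_f\rangle}{2w_ew_f}.
\]
\end{lemma}

\subsubsection{Sketch of proof of Theorem~\ref{thm:main}}

\begin{definition}[Clusters]
For $I\subseteq\{0,1,2\}$, an \emph{$I$-cluster} is a connected component of the set of vertices at which the replicas $\sigma^i$, $i\in I$, are not all equal. Let $S_v$ be the $\{0,1,2\}$-cluster containing $v$, with $S_v=\emptyset$ if there is none, and let
\[
M_v=\max_{i\in\{0,1,2\}}\ \sum_{g\in E(S_v)}X^i_g .
\]
\end{definition}

So $M_v$ is the largest number of flips that one replica makes on the edges touching $S_v$. Since the replicas agree on $L$, no cluster contains a leaf. The only probability estimate we need is the following.

\begin{lemma}[Peierls bound]\label{lem:key}
For every vertex $v$ and integer $k\ge1$, we have $\PR(M_v\ge k)\le(K\delta)^k$.
\end{lemma}

The reason is that a swap hands the $k$ flips to the true configuration, whose flips are independent and rare. Both parts of the theorem follow. Any disagreement forces two flips in some replica, so in the diagonal formula we may replace $\sigma^1$ and $\sigma^2$ by $\sigma^0$, up to an event of probability $O(\delta^2)$. In the off-diagonal formula, a swap cancels every term in which no $\{1,2\}$-cluster joins $e$ to $f$, and such a cluster forces $\lfloor N/2\rfloor+2$ flips in some replica.

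\section{Preliminary lemmas}\label{sec:prelim}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hessian}}]
Put $Y_e(s)=(\hp_e-X_e(s))/w_e$ and $Y^i_e=Y_e(\sigma^i)$. By \eqref{eq:model}, for $e\ne f$,
\[
\partial_e\PR_{\htheta}(s)=Y_e(s)\PR_{\htheta}(s),\qquad
\partial_e^2\PR_{\htheta}(s)=0,\qquad
\partial_e\partial_f\PR_{\htheta}(s)=Y_e(s)Y_f(s)\PR_{\htheta}(s).
\]
Summing over $s$ with $s|_L=x$ and differentiating the logarithm gives
\[
\partial_e^2\ell=-\langle Y^1_e\rangle^2,\qquad
\partial_e\partial_f\ell=\langle Y^1_eY^1_f\rangle-\langle Y^1_e\rangle\langle Y^1_f\rangle.
\]
Given $x$, the replicas $\sigma^1,\sigma^2$ are independent with the same law. The two expressions therefore equal $-\langle Y^1_eY^2_e\rangle$ and $\frac12\langle(Y^1_e-Y^2_e)(Y^1_f-Y^2_f)\rangle$.
\end{proof}

\begin{lemma}[Swapping]\label{lem:swap}
Fix $S\subseteq V$, $I\subseteq\{0,1,2\}$ and distinct $i,j\in I$. Let $G$ be the event that $S$ is an $I$-cluster, and let $\tau$ exchange the values of $\sigma^i$ and $\sigma^j$ on $S$.
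\begin{description}
\item[(i)] The map $\tau$ is a bijection of $G$ that preserves $x$. On $G$, it exchanges $X^i_g$ and $X^j_g$ for each $g\in E(S)$, and changes no other flip indicator.
\item[(ii)] For $\omega\in G$ we have $\PR(\omega)\le\Lambda^{|E(S)|}\,\PR(\tau\omega)$. If $\{i,j\}=\{1,2\}$, then $\PR(\omega)=\PR(\tau\omega)$.
\end{description}
\end{lemma}

\begin{proof}
The map $\tau$ is an involution that does not change the $I$-clusters, and on $G$ the set $S$ contains no leaf. Moreover, $\sigma^i$ and $\sigma^j$ agree at every outside neighbor of $S$. So $\tau$ in effect exchanges their values at \emph{both} endpoints of each edge of $E(S)$. This proves (i).

For fixed $x$, the probability \eqref{eq:joint} is proportional to
\[
\prod_{g\in E}(r^*_g)^{X^0_g}\;r_g^{X^1_g+X^2_g},\qquad\text{where}\quad
r^*_g=\frac{p^*_g}{1-p^*_g},\quad r_g=\frac{\hp_g}{1-\hp_g}.
\]
Exchanging $X^1_g$ and $X^2_g$ leaves the factor of $g$ unchanged. Exchanging $X^0_g$ with one of them multiplies it by $1$ or $(r^*_g/r_g)^{\pm1}$, which is at least $1/\Lambda$ because $r^*_g,r_g\in[a\delta,2b\delta]$. This proves (ii).
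\end{proof}

\begin{lemma}[Clusters force flips]\label{lem:flips}
For every vertex $v$ the following hold.
\begin{description}
\item[(i)] $|S_v|\le3M_v$ and $|E(S_v)|\le6M_v$.
\item[(ii)] If $v$ lies in an $\{i,j\}$-cluster $D$, then $M_v\ge|D|/2+1$. In particular, $M_v\ge2$ if $S_v\ne\emptyset$, and $M_v=0$ otherwise.
\end{description}
\end{lemma}

\begin{proof}
An $I$-cluster $S$ spans $|S|-1$ edges and its vertices have degree $3$, so $|\partial S|=|S|+2$ and $|E(S)|=2|S|+1$. Each edge of $\partial S$ is flipped by some $\sigma^i$ with $i\in I$, since these replicas all agree at its outer endpoint but not at its inner one.

If $S_v\neq\emptyset$, taking $S=S_v$ gives $3M_v\ge|S_v|+2$, and (i) follows. Taking $S=D$ gives $2M_v\ge|D|+2$, because $D\subseteq S_v$ and hence $\partial D\subseteq E(S_v)$. Finally, if $S_v\ne\emptyset$ then two replicas differ at $v$, so the integer $M_v$ is at least $3/2$.
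\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

In this section we assume Lemma~\ref{lem:key}.

\subsection{Bounding the diagonal entries of the Hessian}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(i)}]
Let $e=\{u,v\}$. We have
\[
\big|(X^1_e-\hp_e)(X^2_e-\hp_e)-(X^0_e-\hp_e)^2\big|\le M_u+M_v.
\]
Indeed, the left side vanishes if $S_u=S_v=\emptyset$. Otherwise it is at most $2$, while the right side is at least $2$ by Lemma~\ref{lem:flips}(ii). So Lemma~\ref{lem:hessian} gives
\begin{equation}\label{eq:diag}
\Big|\partial_e^2\ell+\frac{\langle(X^0_e-\hp_e)^2\rangle}{w_e^2}\Big|\le\frac{\langle M_u+M_v\rangle}{a^2\delta^2}.
\end{equation}
Since $M_v$ is never $1$, Lemma~\ref{lem:key} gives $\E M_v\le\sum_{k\ge2}k(K\delta)^k=O(\delta^2)$, and likewise for $u$. Also $\E X^0_e=p^*_e$. Taking expectations in \eqref{eq:diag},
\[
\bH(\htheta)_{e,e}=-\frac{(1-2\hp_e)p^*_e+\hp_e^2}{4\hp_e^2(1-\hp_e)^2}+O(1)=-\frac{p^*_e}{4\hp_e^2}+O(1).
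\]
Finally, $\frac{a}{4b^2\delta}\le\frac{p^*_e}{4\hp_e^2}\le\frac{b}{4a^2\delta}$, so
\begin{equation}\label{eq:room}
\text{every real number within $\frac{a}{8b^2\delta}$ of $-\frac{p^*_e}{4\hp_e^2}$ lies in $J$.}
\end{equation}
This applies to $\bH(\htheta)_{e,e}$ when $\delta$ is small.
\end{proof}

\subsection{Bounding the off-diagonal entries of the Hessian}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(ii)}]
Let $G_D$ be the event that $D$ is a $\{1,2\}$-cluster. We have $\Delta_e\ne0$ if and only if $\sigma^1$ and $\sigma^2$ differ at exactly one endpoint of $e$. Hence $\{\Delta_e\ne0\}$ is the disjoint union of the events $G_D$ over the sets $D$ with $e\in\partial D$.

Fix such a set $D$ and suppose $f\notin E(D)$. By Lemma~\ref{lem:swap}, swapping $\sigma^1$ and $\sigma^2$ on $D$ is a bijection of $G_D$ that preserves $\PR$, $x$ and $\Delta_f$, and changes the sign of $\Delta_e$. Therefore $\langle\Delta_e\Delta_f\one_{G_D}\rangle=0$. The remaining events $G_D$ are contained in
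\[
A_{e,f}=\{\text{some $\{1,2\}$-cluster $D$ has $e,f\in E(D)$}\}.
\]
As $|\Delta_e\Delta_f|\le1$, Lemma~\ref{lem:hessian} gives
\begin{equation}\label{eq:offdiag}
|\partial_e\partial_f\ell|\le\frac{\langle\one_{A_{e,f}}\rangle}{2a^2\delta^2}.
\end{equation}

Fix a vertex $v$ on the shortest path between $e$ and $f$. On $A_{e,f}$, the connected set $D$ meets both edges, so it contains all $N+1$ vertices of this path. Lemma~\ref{lem:flips}(ii) then gives $M_v\ge\lceil(N+3)/2\rceil=\lfloor N/2\rfloor+2$. By Lemma~\ref{lem:key},
\[
\E|\partial_e\partial_f\ell|\le\frac{(K\delta)^{\lfloor N/2\rfloor+2}}{2a^2\delta^2}=\frac{K^2}{2a^2}\,(K\delta)^{\lfloor N/2\rfloor}.
\]
For $N\ge2$ we have $\lfloor N/2\rfloor\ge\lfloor(N-1)/4\rfloor+1$, so the last assertion holds once $CK\delta\le1$.
\end{proof}

As in \cite{CLR}, the corollary follows from Gershgorin's theorem: each eigenvalue of a symmetric matrix $A$ is within $\sum_{f\ne e}|A_{e,f}|$ of $A_{e,e}$ for some index $e$.

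\begin{proof}[\textbf{Proof of Corollary~\ref{cor:concave}}]
At most $2^{N+2}$ edges $f\neq e$ lie at distance $N$ from $e$. Hence
\[
\sum_{f\ne e}|\bH(\htheta)_{e,f}|\le C\sum_{N\ge0}2^{N+2}(K\delta)^{\lfloor N/2\rfloor}=12\,C\sum_{j\ge0}(4K\delta)^j\le24\,C.
\]
Every eigenvalue is thus within $25C$ of some $-p^*_e/(4\hp_e^2)$, and lies in $J$ for small $\delta$ by \eqref{eq:room}. The parameter $\theta^*$ is a maximizer because relative entropy is nonnegative. It is the only one in the convex set $\B$ by strong concavity.
\end{proof}

\begin{remark}[Second moments]
Lemma~\ref{lem:hessian} bounds every second derivative of $\ell$ by $(a\delta)^{-2}$ in absolute value. So for $e\ne f$ we also get $\E|\partial_e\partial_f\ell|^2\le C(a\delta)^{-2}(K\delta)^{\lfloor N/2\rfloor}$. The corresponding bounds in \cite{CLR} grow exponentially with the diameter and with $N$, respectively.
\end{remark}

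\section{Proof of the key lemma}\label{sec:key}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:key}}]
Consider all triples $(S,F,i)$ in which
\begin{itemize}
\item $S\ni v$ is a connected set with $|S|\le3k$ and $|E(S)|\le6k$,
\item $F\subseteq E(S)$ has $k$ elements, and $i\in\{0,1,2\}$.
\end{itemize}
By Lemma~\ref{lem:flips}(i), the event $\{M_v=k\}$ is covered by the events
\[
G(S,F,i)=\{\text{$S$ is a $\{0,1,2\}$-cluster and $\sigma^i$ flips every edge of $F$}\}.
\]
The flips of $\sigma^0$ are independent, so $\PR(G(S,F,0))\le(b\delta)^k$. For $i\ne0$, swapping $\sigma^0$ and $\sigma^i$ on $S$ maps $G(S,F,i)$ bijectively onto $G(S,F,0)$. By Lemma~\ref{lem:swap}, for every $i$,
\[
\PR(G(S,F,i))\le\Lambda^{6k}(b\delta)^k.
\]

It remains to count the triples. A connected set of $t$ vertices containing $v$ is the range of a depth-first walk of $2(t-1)$ steps from $v$, so there are at most $9^{t-1}$ such sets. This leaves at most $\sum_{t=1}^{3k}9^{t-1}\le9^{3k}/8$ choices of $S$, and then at most $2^{6k}$ choices of $F$. Therefore
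\[
\PR(M_v=k)\le3\cdot\frac{9^{3k}}{8}\cdot2^{6k}\cdot\Lambda^{6k}(b\delta)^k\le\frac12(K\delta)^k.
\]
Since $K\delta\le1/2$, summing the geometric series proves the lemma.
\end{proof}

This completes the proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:concave}.

\section{Proof of Theorem~\ref{thm:sample}}\label{sec:sample}

A swap never changes $x$, so the Peierls bound remains valid when $\htheta$ depends on $x$. This gives uniformity over the box.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sample}}]
Define
\[
\pi_e(x)=\langle X^0_e\rangle,\qquad U_v(x)=\max_{\htheta\in\B}\,\langle M_v\rangle.
\]
Neither function depends on $\htheta$. Let $\bar\pi_e$ and $\bar U_v$ be their averages over the $m$ observations.

\medskip\noindent\textbf{A sufficient condition.}
Let $e=\{u,v\}$. On $A_{e,f}$ we have $f\in E(S_u)\cup E(S_v)$, so $\sum_{f\ne e}\one_{A_{e,f}}\le6(M_u+M_v)$ by Lemma~\ref{lem:flips}(i). Averaging \eqref{eq:diag} and \eqref{eq:offdiag} over the observations, we obtain for all $\htheta\in\B$
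\[
\Big|\widehat{\bH}(\htheta)_{e,e}+\frac{(1-2\hp_e)\bar\pi_e+\hp_e^2}{w_e^2}\Big|+\sum_{f\ne e}|\widehat{\bH}(\htheta)_{e,f}|\le\frac{4(\bar U_u+\bar U_v)}{a^2\delta^2}.
\]
Suppose that, for some $\eta\in(0,1)$,
\begin{equation}\label{eq:good}
|\bar\pi_e-p^*_e|\le\eta p^*_e\quad\text{for all }e\in E,\qquad\bar U_v\le\eta\delta\quad\text{for all }v\in V.
\end{equation}
By Gershgorin's theorem, each eigenvalue of $\widehat{\bH}(\htheta)$ is then within $(8+b)\eta/(a^2\delta)+O(1)$ of some $-p^*_e/(4\hp_e^2)$. Fix $\eta=a^3/(16b^2(8+b))$. For small $\delta$, \eqref{eq:room} places all these eigenvalues in $J$.

\medskip\noindent\textbf{The probability of \eqref{eq:good}.}
The variable $\pi_e(x)$ lies in $[0,1]$ and has mean $p^*_e\ge a\delta$. The multiplicative Chernoff bound gives
\[
\PR\big(|\bar\pi_e-p^*_e|>\eta p^*_e\big)\le2\exp(-\eta^2a\delta m/3).
\]
Next fix $v$. For each $x$, choose $\htheta(x)\in\B$ attaining the maximum in $U_v(x)$, and draw $\sigma^1,\sigma^2$ from $\PR_{\htheta(x)}(\,\cdot\mid x)$. Formula \eqref{eq:joint} now holds with $\htheta(x)$ in place of $\htheta$. Lemma~\ref{lem:swap} only compares triples with the same $x$, so it and Lemma~\ref{lem:key} hold with unchanged proofs. For these replicas $U_v=\langle M_v\rangle$, and Jensen's inequality gives
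\[
\E\,2^{U_v}\le\E\,2^{M_v}\le1+\sum_{k\ge2}(2K\delta)^k\le1+8K^2\delta^2.
\]
By Markov's inequality and independence of the observations, for small $\delta$,
\[
\PR(\bar U_v>\eta\delta)\le2^{-\eta\delta m}\exp(8K^2\delta^2m)\le\exp(-\eta\delta m/2).
\]
Since $|V|\le2|E|$, condition \eqref{eq:good} fails with probability at most $4|E|\exp(-\delta m/C_1)\le\varepsilon$, where $C_1=\max\{3/(\eta^2a),\,2/\eta\}$.
\end{proof}

\appendix
\section{The prefactor at distances 0 and 1}\label{sec:example}

We justify the claim in Remark~\ref{rem:compare}. Take $\hp_g=\delta$ and $p^*_g=t_g\delta$ with fixed $t_g\in[1,7]$, and let $\delta\to0$. The assumption of \cite{CLR} holds with the nested intervals $[\delta,7\delta]\subset[\delta/2,8\delta]$.

With the odds $r_g=\hp_g/(1-\hp_g)$, put $Z_x(r)=\sum_{s:\,s|_L=x}\prod_gr_g^{X_g(s)}$. Then $\PR_{\htheta}(x)=\frac12Z_x(r)\prod_g(1-\hp_g)$. Hence, for $e\ne f$,
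\[
\partial_e\partial_f\,\ell(\htheta;x)=\frac{1}{4(1-\delta)^4}\,\frac{\partial^2\log Z_x}{\partial r_e\,\partial r_f},
\qquad
\PR_{\theta^*}(\sigma|_L=\pm x)=(1+o(1))\,Z_x(t\delta).
\]
If $Z=z_{00}+z_{10}r_e+z_{01}r_f+z_{11}r_er_f$, the mixed derivative of $\log Z$ is $(z_{00}z_{11}-z_{10}z_{01})/Z^2$.

\medskip\noindent\textbf{Case $N=0$.}
Take the tree with three edges $1,2,3$, and $(e,f)=(1,2)$. Up to a global sign there are four observations, with $Z_x$ equal to
\[
1+r_1r_2r_3,\qquad r_1+r_2r_3,\qquad r_2+r_1r_3,\qquad r_3+r_1r_2.
\]
The mixed derivatives are $\pm r_3/Z_x^2$, with signs $+,-,-,+$. So $\bH_{1,2}\to(t_3-t_1-t_2)/4$, which equals $5/4$ for $t=(1,1,7)$.

\medskip\noindent\textbf{Case $N=1$.}
Take the tree with central edge $5$, pendant edges $1,2$ at one end and $3,4$ at the other, and $(e,f)=(1,3)$. Let $x_i$ be the state at the leaf of edge $i$. Summing over the two hidden states shows that the mixed derivative is $x_1x_3\,r_2r_4(1-r_5^2)/Z_x^2$. An observation thus contributes $O(\delta^2/Z_x)$ to $\bH_{1,3}$, which tends to $0$ unless $x_1\ne x_2$ and $x_3\ne x_4$. In that case, up to $O(\delta^3)$, $Z_x$ equals $r_1r_3+r_2r_4$ if $x_1=x_3$, and $r_1r_4+r_2r_3$ otherwise. So $\bH_{1,3}\to(t_1-t_2)(t_3-t_4)/16$, which equals $9/4$ for $t=(7,1,7,1,1)$.

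\end{document}
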